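\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{cen}}}
\newcommand{\Ed}{\mathcal{E}_{\mathrm{det}}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}
\title{SENTRY-SGD: The Price of Linear Speedup in Event-Triggered
Decentralized Optimization under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An event-triggered learner stays silent until it sees a change. A network of
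$n$ learners gets its linear speedup from signals that no single member can
see. We determine how far these two aims are compatible for smooth, strongly
convex stochastic objectives that differ between nodes and drift over time.
If the gradient noise has scale $\sigma$ and the network sends $r$ messages
per step on average, the best possible speedup in reacting to a change of
size $a$ is $\sigma\sqrt r/a$, clipped to $[1,n]$. Our algorithm, SENTRY-SGD,
attains this on every connected graph, up to logarithmic factors and a
latency term, without knowing the drift. The matching lower bound allows
arbitrary triggers, messages of unlimited length, and signalling by silence.
For bounded condition number, this gives the minimax tracking error over $T$
steps as a function of the message budget. When the drift has bounded total
variation, about $T^{1/3}$ messages per node are necessary and sufficient for
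the centralized rate, whereas every time-triggered schedule needs about
$T^{2/3}$. When only the number of changes is bounded, a speedup of $k$ costs
about $k^2T/\sigma^2$ messages, whatever the trigger.
\end{abstract}

\section{Introduction}

Singh, Data, George and Diggavi \cite{sparq} introduced SPARQ-SGD, a
decentralized method in which a node transmits only after its model has moved
by more than a threshold. They proved that it keeps the $O(1/(nT))$ rate of
centralized SGD on strongly convex objectives, and concluded that the
communication savings come for free. Their theorems show that the trigger
does no harm. They do not bound how often it fires.

The strongest reason to prefer a trigger to a schedule is that nobody knows
in advance when communication will be needed, as happens when the data drift.
In that situation the two promises of \cite{sparq} are in tension. Linear
speedup means reacting to a change of size $a$ after $\sigma^2/(na^2)$ steps.
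At that moment each node has only a $1/n$ fraction of the evidence it needs to
notice the change. So the nodes must communicate in order to find out whether
they should communicate.

We determine the cost of this. Suppose the network may send $M$ messages per
node in $T$ steps, that is, $r=nM/T$ messages per step. Define
\begin{equation}\label{eq:law}
\nu(a)=\min\Big\{n,\ \max\Big\{1,\frac{\sigma\sqrt r}{a}\Big\}\Big\},
\qquad u(a)=\frac{\sigma^2}{\nu(a)\,a^2}.
\end{equation}
Up to logarithms and latency, $u(a)$ is the optimal time to recover from a
change of size $a$. Thus $\nu(a)$ is the attainable speedup, and it grows as
the square root of the message rate. It does not depend on the graph.

The formula has a simple explanation when all nodes see the same change. A
group of $k$ nodes can detect it in $\sigma^2/(ka^2)$ steps. Pooling their
data that often costs $k^2a^2/\sigma^2$ messages per step, and setting this
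equal to $r$ gives $k=\sigma\sqrt r/a$. The work lies in showing that the same
cost suffices when the change is spread over the nodes in an unknown way and
messages travel along edges, and that no use of silence does better.

\paragraph{Related work.}
Event-triggered learning with a fixed objective is studied in
\cite{lag,sparq,zhai}. The comparison with periodic sampling goes back to
control theory \cite{astrom}. For changing data, the closest work is that of
Kamp et al.\ \cite{kamp}, who trigger model averaging by local conditions and
bound the communication in terms of the loss suffered. Decentralized online
methods have been analyzed with communication at every step \cite{sj} and with
triggers \cite{cao}; see \cite{liu} for communication once per block. To our
knowledge, the optimal trade-off between messages and statistical error under
drift was not known, even on a star.

Without communication limits, variation budgets were studied in \cite{bgz}.
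The $T^{1/3}$ rate for tracking a sequence of bounded variation is due to Baby
and Wang \cite{bw}, and multiple change points are treated in \cite{gafni}.
Splitting time into nearly stationary pieces, as we do, is also the approach
of \cite{hw}.

Decentralized change detection \cite{mei,bv} usually fixes the number of
sensors and lets the false-alarm rate tend to zero. Our bounds address the
opposite regime, in which $n$ is much larger than $\log T$. Distributed
monitoring \cite{aaps,cmy} tracks sums of exactly observed local quantities,
and we borrow from it the use of hierarchies and of random thresholds (see
also \cite{dlt}). We also use recursive regularization \cite{az,foster} and
Lepski's selection rule \cite{lepski}. Our lower bound resembles the
distributed data processing inequality of \cite{bgmnw}. That inequality
charges for bits, while ours charges for each node that speaks, however much
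it says.

\paragraph{Contributions.}
The nodes of a connected graph with $n\ge2$ vertices and diameter $D$ track
the minimizer $x_t^*$ of
\[
f_t(x)=\frac1n\sum_{i=1}^n f_{i,t}(x),\qquad t\in[T]=\{1,\dots,T\}.
\]
Theorem~\ref{thm:rec} shows that SENTRY-SGD attains \eqref{eq:law} at all
scales at once. Theorems~\ref{thm:up} and~\ref{thm:low} give matching bounds
on the tracking error for a family of drift classes, which runs from bounded
total variation to a bounded number of changes. Theorem~\ref{thm:sep} shows
that two standard designs are polynomially suboptimal. For total variation
$S$, put $m_*=(S^2nT/\sigma^2)^{1/3}$. For large $T$ and bounded condition
number, and up to logarithms, the centralized error requires the following.
\begin{center}
\begin{tabular}{ll}
\toprule
Protocol & Messages per node\\
\midrule
Any time-triggered schedule & at least $m_*^2/S$\\
Any trigger that starts a network-wide synchronization & at least $n\,m_*$\\
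Any protocol & at least $m_*$\\
SENTRY-SGD, on every connected graph & at most $m_*$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Paper organization.}
Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:main} the
theorems. Section~\ref{sec:outline} explains the proofs, which appear in full
in the appendices.

\section{Our Algorithm: SENTRY-SGD}\label{sec:alg}

In step $t$, node $i$ first deploys a model $x_{i,t}\in\R^d$. It then obtains
one stochastic gradient of $f_{i,t}$ at a point of its choice. Finally it may
send messages to its neighbours, which arrive before step $t+1$. A message is
one vector or one flag sent over one link, and silence costs nothing. The
nodes share a random seed. They know the graph, $T$, the budget $M$, the noise
level $\sigma>0$ and the condition number $\kappa$. We write
\[
\Lambda=\lceil10\ln(2\kappa nT)\rceil,
\]
and $\tO$ hides absolute constants and powers of $\Lambda$. A bar denotes an
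average over the $n$ nodes.

\begin{definition}[Clusters]
Fix a rooted spanning tree $\T$ of depth at most $D$, and number the nodes in
depth-first preorder. A \emph{cluster of height $h$} is a nonempty set
$\{j2^h+1,\dots,(j+1)2^h\}\cap[n]$ with $j\ge0$. Clusters of different heights
count as different. Let $\T_C$ be the smallest subtree of $\T$ that contains
the cluster $C$.
\end{definition}

Each edge of $\T$ separates an interval of numbers from its complement. Hence
it lies in $\T_C$ for at most two clusters of each height.

\paragraph{Levels and blocks.}
We run one copy of Algorithm~\ref{alg:level} for each \emph{level} $A=2^{-j}$,
$0\le j\le\lceil\log_2T\rceil$. That copy uses the gradient queries of the
steps $t\equiv j\pmod\Lambda$. Its parameters are
\[
k=2^{\lfloor\log_2\nu(A)\rfloor},\qquad
w=\Big\lceil\frac{256\Lambda\sigma^2}{kA^2}\Big\rceil,\qquad
\eps=\frac{A}{24\Lambda},
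\]
and it uses only clusters of height at most $\log_2k$.

A \emph{block of size $b$ at $x$} lasts $\Lambda b+3D$ steps. In the first
$\Lambda b$ steps, each node $i$ forms the average $g_i$ of $b$ stochastic
gradients at $x$. The last $3D$ steps are for communication. They suffice to
give $\bar g$ to all nodes, with two messages per edge of $\T$. They also
suffice to sum vectors over a cluster $C$, with one message per edge of
$\T_C$, and then to flood an alarm through $\T$, with at most two messages per
edge.

\paragraph{Event-triggered communication.}
Once a level has a good model, it freezes the model, and each node records its
gradient there as a baseline $\beta_i$. Each cluster then receives an
independent label $U_C$, uniform on $[0,1]$. It becomes a \emph{sentry} if it
has height $0$ or if $U_C\le k/n$. After each block, every sentry tests
\begin{equation}\label{eq:trigger}
\Big\|\sum_{i\in C}(g_i-\beta_i)\Big\|>A\max\{k,\,nU_C\},
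\end{equation}
and floods an alarm if this holds. Tests at height $0$ need no messages.

\begin{algorithm}[hbt]
\caption{SENTRY-SGD, level $A$}\label{alg:level}
\begin{algorithmic}[1]
\STATE Set the published model $x^A:=0$.
\FOR{at most $\Lambda M/\sqrt\kappa$ \emph{cycles}}
\STATE \emph{Repair:} compute a candidate $x$ as described below.
\STATE \emph{Verify:} run a block of size $w$ at $x$, set $\beta_i:=g_i$, and
compute $\bar\beta$.
\IF{$\|\bar\beta\|\le A$}
\STATE Publish $x^A:=x$ and draw new labels $U_C$.
\STATE \emph{Watch:} run blocks of size $w$ at $x$ until
\eqref{eq:trigger} holds for some sentry.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Repair.}
This is accelerated SGD with recursive regularization. It has stages
$j=0,\dots,J$, where $J=\lceil\log_2\kappa\rceil$, with outputs
$s_0,\dots,s_J$, and it returns $s_J$. Stage $j$ sets $\mu=2^j$, $L=3\kappa$,
$q=\sqrt{\mu/L}$ and $x=z=0$. It repeats the update
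\begin{equation}\label{eq:agd}
y=\frac{x+qz}{1+q},\qquad x^+=y-\frac gL,\qquad
z^+=(1-q)z+q\Big(y-\frac g\mu\Big)
\end{equation}
$\lceil2\Lambda/q\rceil$ times, and $s_j$ is the final $x$. Here
$g=\bar g+\sum_{l<j}2^l(y-s_l)$, and $\bar g$ comes from a block of size
$\lceil q\sigma^2/(n\eps^2)\rceil$ at $y$.

\paragraph{The deployed model.}
Every node knows all published models. It finds the smallest level $\hat A$
such that $\|x^{\hat A}-x^{A}\|\le14\Lambda A$ for all levels $A>\hat A$. It
deploys the projection $x_t$ of $x^{\hat A}$ onto the unit ball. All nodes
therefore deploy the same model.

\section{Main Results}\label{sec:main}

\paragraph{Assumptions.}
{\sf (i)} {\bf Objectives:} The $f_{i,t}$ are differentiable and fixed in
advance. Each average $f_t$ is $1$-strongly convex and $\kappa$-smooth, and
$\|x_t^*\|\le1$.
{\sf (ii)} {\bf Noise:} Each query uses a fresh independent sample. At $x$ it
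returns $\nabla f_{i,t}(x)+\xi$, where $\E\xi=0$ and
$\E\exp(\|\xi\|^2/\sigma^2)\le e$.

We need no bound on the gradients or on the differences between nodes. The
drift in step $t$ and the tracking error are
\[
\rho_t=\frac1n\sum_{i=1}^n\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|,
\qquad
\Err=\sum_{t=1}^T\frac1n\sum_{i=1}^n\|x_{i,t}-x_t^*\|^2 .
\]
The dynamic regret, averaged over nodes, lies between $\frac12\Err$ and
$\frac\kappa2\Err$. For strong convexity $\mu$ and radius $R$, divide $\sigma$
and $\rho_t$ by $\mu R$ and multiply the error bounds by $R^2$.

For an interval $I\subseteq[T]$, let $V(I)=\sum_{t:\,t,t+1\in I}\rho_t$. Let
$K(a)$ be the least number of intervals with $V(I)\le a$ that partition $[T]$.

\begin{theorem}[Recovery time]\label{thm:rec}
On every instance, SENTRY-SGD sends at most $41\Lambda^3M$ messages in
expectation over each edge of $\T$, and none elsewhere. With probability at
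least $1-1/T$, the following holds for every $a\ge1/T$ with
$K(a)\le M/\sqrt\kappa$ and every interval $I$ with $V(I)\le a$. After the
first $\tO(u(a)+\sqrt\kappa D)$ steps of $I$, and until the end of $I$,
\[
\|x_t-x_t^*\|\le1008\Lambda^2a .
\]
\end{theorem}

For $p\in[0,1]$, let $\F_p(S)$ be the class of instances with
$\sum_t\rho_t^p\le S$, where $0^0=0$. Thus $p=1$ bounds the total variation
and $p=0$ bounds the number of changes. From now on we assume $2\le S\le M$
and $S\sigma^2\le nT$. Define
\[
a_*=\Big(\frac{S\sigma^2}{nT}\Big)^{\frac1{p+2}},\qquad
m_*=\frac{S}{a_*^{p}},\qquad
\Ec=Ta_*^2=\frac{m_*\sigma^2}{n},\qquad
\Ed=\frac{S\sigma}{\sqrt r}\min\{1,\sigma\sqrt r\}^{1-p}.
\]
Here $\Ec$ is the error of a centralized learner that sees all $n$ gradients,
and $\Ed$ is the cost of detecting changes late. When $p=0$, terms with
exponent $1/p$ or $2/p$ are read as zero.

\begin{theorem}[Upper bound]\label{thm:up}
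If $M\ge2\sqrt\kappa S$, then on every instance in $\F_p(S)$ SENTRY-SGD has
\[
\E\,\Err=\tO\Big(\Ec+\Ed+T\Big(\frac{2\sqrt\kappa S}{M}\Big)^{2/p}
+\sqrt\kappa DS\Big).
\]
The algorithm does not use $p$ or $S$.
\end{theorem}

The lower bounds hold in a more generous model. Any two nodes may exchange
messages of unlimited length, with any finite number of rounds in each step.
The decision to send may depend on everything the sender knows, including $p$,
$S$ and shared randomness. Put $\lambda=\ln(en)$, and let $c$ denote positive
absolute constants.

\begin{theorem}[Lower bound]\label{thm:low}
Let $d\ge1$ and $\kappa\ge1$. Suppose a protocol sends at most $nM$ messages
in expectation on every instance in $\F_p(S)$. Then, for every $a\in(0,1]$,
there is an instance in $\F_p(S)$, with all changes of size $a$, on which
\begin{equation}\label{eq:scale}
\E\,\Err\ge c\,a^2\min\{T,\ Sa^{-p}u(a)/\lambda\}.
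\end{equation}
Moreover, there is an instance in $\F_p(S)$ on which
\begin{equation}\label{eq:low}
\E\,\Err\ge\frac c\lambda\Big(\Ec+\Ed+T\Big(\frac{S}{8M}\Big)^{2/p}\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:scale} shows that $u(a)$ cannot be improved at any scale
beyond logarithms. For fixed $p$ and $\kappa$, Theorems~\ref{thm:up}
and~\ref{thm:low} agree up to logarithmic factors in the error and the budget,
and up to the latency term $\tO(\sqrt\kappa DS)$. The next two statements are
meant in this sense.

\begin{corollary}[Bounded total variation]\label{cor:tv}
For $p=1$, the minimax error is
$T^{1/3}(S\sigma^2/n)^{2/3}+TS^2/M^2$. Hence $m_*=(S^2nT/\sigma^2)^{1/3}$
messages per node are necessary and sufficient for the centralized rate.
\end{corollary}

\begin{corollary}[Bounded number of changes]\label{cor:sw}
For $p=0$, the minimax error is $S\sigma^2/\nu(1)$.
\end{corollary}

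\begin{remark}
The two cases behave differently. For $p=1$, the term $TS^2/M^2$ is needed
even without noise, just to tell the nodes where the minimizer has gone.
Detection then costs nothing extra. For $p=0$, a speedup $k\le n$ that is more
than polylogarithmic takes about $k^2T/\sigma^2$ messages in total, even if
the objective changes only twice. For $0<p\le1$ and $\sigma\sqrt r\le1$ we
have $\Ed/\Ec=n^{1-p}(m_*/M)^{p/2}$. So for large $T$, linear speedup takes
about $n^{2/p-2}m_*$ messages per node.
\end{remark}

\begin{theorem}[Two standard designs are suboptimal]\label{thm:sep}
Let $p=1$.
\begin{enumerate}
\item[\sf(i)] Suppose the times, senders and receivers of messages depend only
on the random seeds, at most $nM$ messages are sent in expectation, and
$M\le T/8$. Then some instance in $\F_1(S)$ has $\E\,\Err\ge cST/M$.
\item[\sf(ii)] Suppose that on every instance in $\F_1(S)$, the expected number
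of steps in which any message is sent is at most $M$, where
$m_*\le M\le T/\sigma^2$. Then some instance in $\F_1(S)$ has
$\E\,\Err\ge(c/\lambda)\,\Ec\sqrt{nm_*/M}$.
\end{enumerate}
\end{theorem}

Part (i) covers local steps and compression under any data-independent
schedule. Part (ii) says that communication must occur at about $nm_*$ distinct
times. A message-optimal protocol must therefore involve only a small part of
the network on most of these occasions.

\section{Proof Outlines}\label{sec:outline}

\subsection{Proof Outline of Theorems~\ref{thm:rec} and~\ref{thm:up}}

Suppose the average gradient at the frozen model has moved by much more than
$A$. Call a cluster heavy if its summed gradient has moved by at least $2kA$,
which exceeds its noise. Splitting heavy clusters repeatedly, we find either
many more than $n/k$ heavy clusters, or single nodes that carry most of the
change. In both cases the random labels select a sentry that raises the alarm
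(Lemma~\ref{lem:detect}). Only a $k/n$ fraction of the clusters communicate,
and they do so along their own subtrees. This is why the graph does not affect
the cost.

The random thresholds in \eqref{eq:trigger} also make an alarm unlikely until
the total drift is comparable to $A$, however the drift is distributed. Such a
drift does not disrupt acceleration (Lemma~\ref{lem:repair}). Each nearly
stationary interval therefore contains few cycles (Lemma~\ref{lem:level}). The
selection rule lets the fast, coarse levels overrule the slow, fine ones until
those have caught up. Summing over scales gives Theorem~\ref{thm:up}.

\subsection{Proof Outline of Theorems~\ref{thm:low} and~\ref{thm:sep}}

We hide a change in a random window of $H$ steps. Without the change, about
$rH$ nodes speak in a typical window. Each node holds about $Ha^2/\sigma^2$
nats of evidence. The difficulty is that the other nodes also convey evidence,
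by staying silent, and there may be far more of them. Lemma~\ref{lem:silence}
shows that a node's silence is informative only in proportion to its
probability of speaking. Detection thus requires
$(1+rH)Ha^2/\sigma^2\gtrsim1/\lambda$, which gives \eqref{eq:law}.

\section{Conclusion}

Under drift, event triggering gives a polynomial saving over every schedule,
and the speedup it can retain grows as the square root of the message rate.
Attaining this requires small groups of nodes to evaluate the trigger jointly.
We have not optimized the logarithms, and our lower bounds do not address the
factor $\sqrt\kappa$ or the latency term. We count messages and not bits.
Heavy-tailed noise, drift that reacts to the protocol, and non-convex
objectives remain open.

\begin{thebibliography}{99}\small
\bibitem{sparq} N.~Singh, D.~Data, J.~George, S.~Diggavi. SPARQ-SGD:
Event-triggered and compressed communication in decentralized stochastic
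optimization. arXiv:1910.14280, 2019.
\bibitem{lag} T.~Chen, G.~Giannakis, T.~Sun, W.~Yin. LAG: Lazily aggregated
gradient for communication-efficient distributed learning. NeurIPS, 2018.
\bibitem{zhai} Z.~Zhai, X.~Yuan, W.~Ni, X.~Wang, R.~Zhang, G.~Y.~Li.
Event-triggered gossip for distributed learning. arXiv:2602.19116, 2026.
\bibitem{astrom} K.~J.~\AA str\"om, B.~Bernhardsson. Comparison of Riemann and
Lebesgue sampling for first order stochastic systems. CDC, 2002.
\bibitem{kamp} M.~Kamp, M.~Boley, D.~Keren, A.~Schuster, I.~Sharfman.
Communication-efficient distributed online prediction by dynamic model
synchronization. ECML PKDD, 2014.
\bibitem{sj} S.~Shahrampour, A.~Jadbabaie. Distributed online optimization in
dynamic environments using mirror descent. IEEE Trans.\ Autom.\ Control, 2018.
\bibitem{cao} X.~Cao, T.~Ba\c sar. Decentralized online convex optimization
with event-triggered communications. IEEE Trans.\ Signal Process., 2021.
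\bibitem{liu} Y.~Liu, L.~Yang, S.~Lei. OCO-S$^2$: Online convex optimization
with stateful costs and sparse communication. arXiv:2605.16047, 2026.
\bibitem{bgz} O.~Besbes, Y.~Gur, A.~Zeevi. Non-stationary stochastic
optimization. Operations Research, 2015.
\bibitem{bw} D.~Baby, Y.-X.~Wang. Online forecasting of
total-variation-bounded sequences. NeurIPS, 2019.
\bibitem{gafni} T.~Gafni, G.~Iyengar, A.~Zeevi. The cost of learning under
multiple change points. arXiv:2602.11406, 2026.
\bibitem{hw} C.~Huang, K.~Wang. A stability principle for learning under
non-stationarity. arXiv:2310.18304, 2023.
\bibitem{mei} Y.~Mei. Information bounds and quickest change detection in
decentralized decision systems. IEEE Trans.\ Inf.\ Theory, 2005.
\bibitem{bv} T.~Banerjee, V.~V.~Veeravalli. Data-efficient quickest change
detection in sensor networks. IEEE Trans.\ Signal Process., 2015.
\bibitem{aaps} Y.~Afek, B.~Awerbuch, S.~Plotkin, M.~Saks. Local management of
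a global resource in a communication network. J.~ACM, 1996.
\bibitem{cmy} G.~Cormode, S.~Muthukrishnan, K.~Yi. Algorithms for distributed
functional monitoring. ACM Trans.\ Algorithms, 2011.
\bibitem{dlt} N.~Duffield, C.~Lund, M.~Thorup. Priority sampling for
estimation of arbitrary subset sums. J.~ACM, 2007.
\bibitem{az} Z.~Allen-Zhu. How to make the gradients small stochastically.
NeurIPS, 2018.
\bibitem{foster} D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan,
B.~Woodworth. The complexity of making the gradient small in stochastic convex
optimization. COLT, 2019.
\bibitem{lepski} O.~Lepski. On a problem of adaptive estimation in Gaussian
white noise. Theory Probab.\ Appl., 1990.
\bibitem{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, D.~Woodruff.
Communication lower bounds for statistical estimation problems via a
distributed data processing inequality. STOC, 2016.
\bibitem{jn} A.~Juditsky, A.~Nemirovski. Large deviations of vector-valued
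martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
\bibitem{dst} A.~d'Aspremont, D.~Scieur, A.~Taylor. Acceleration methods.
Found.\ Trends Optim., 2021.
\end{thebibliography}

\appendix
\section{Some Helpful Facts}

\begin{fact}[\cite{jn}]\label{fact:conc}
Let $\xi_1,\dots,\xi_N\in\R^d$ be independent and centered, with
$\E\exp(\|\xi_j\|^2/\sigma^2)\le e$. For $y\ge0$,
$\Pr[\|\sum_j\xi_j\|\ge\sqrt2(1+y)\sigma\sqrt N]\le e^{-y^2/3}$. In
particular, $\Pr[\|\sum_j\xi_j\|>4\sigma\sqrt{N\Lambda}]\le e^{-\Lambda}$.
\end{fact}

For a $\mu$-strongly convex, $L$-smooth function $\phi$ with minimizer
$x_\phi$, put
\[
\Psi_\phi(x,z)=\phi(x)-\phi(x_\phi)+\tfrac\mu2\|z-x_\phi\|^2 .
\]

\begin{fact}\label{fact:agd}
If $g$ is unbiased for $\nabla\phi(y)$ with variance at most $v$, then the
update \eqref{eq:agd} satisfies
$\E\Psi_\phi(x^+,z^+)\le(1-q)\Psi_\phi(x,z)+v/L$.
\end{fact}
\begin{proof}
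For $v=0$ this is the potential inequality for Nesterov's method with constant
momentum \cite[Section 4.5]{dst}. Centered noise adds at most $v/(2L)$ to the
function value, by smoothness. It adds at most
$\frac\mu2q^2v/\mu^2=v/(2L)$ to the quadratic term.
\end{proof}

\begin{fact}\label{fact:pert}
If $\phi,\phi'$ are $\mu$-strongly convex and
$\sup_x\|\nabla\phi(x)-\nabla\phi'(x)\|\le\rho$, then
$\sqrt{\Psi_{\phi'}}\le\sqrt{\Psi_\phi}+\rho/\sqrt\mu$.
\end{fact}
\begin{proof}
Let $F=\phi(x)-\phi(x_\phi)$. For every $y$,
\[
\phi'(x)-\phi'(y)\le F-\tfrac\mu2\|y-x_\phi\|^2+\rho\|y-x_\phi\|
+\rho\|x-x_\phi\|\le\big(\sqrt F+\rho/\sqrt{2\mu}\big)^2,
\]
using $\|x-x_\phi\|\le\sqrt{2F/\mu}$. Also $\|x_\phi-x_{\phi'}\|\le\rho/\mu$.
So the square root of each of the two parts of $\Psi$ grows by at most
$\rho/\sqrt{2\mu}$. Apply the triangle inequality in $\R^2$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:main}}

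\subsection{Analysis of one level}

Fix a level $A$, and ignore for now the limit on its number of cycles. Call an
interval $I$ \emph{calm} if $V(I)\le\eps$. There are at most $\Lambda$ levels,
$\Lambda$ heights and $4n$ clusters, and $A\ge1/(2T)$.

\begin{lemma}[Some sentry sees the change]\label{lem:detect}
Fix vectors $e_1,\dots,e_n$ with $\|\bar e\|\ge6\Lambda A$, and put
$e_C=\sum_{i\in C}e_i$. With probability at least $1-e^{-\Lambda}$ over the
labels, some sentry $C$ has $\|e_C\|\ge2A\max\{k,nU_C\}$.
\end{lemma}
\begin{proof}
Call $C$ \emph{heavy} if $\|e_C\|\ge2kA$. Let $N$ be the number of heavy
clusters of positive height, and let $Z$ be the set of nodes with
$\|e_i\|\ge2kA$. Start with the $\lceil n/k\rceil\le2n/k$ clusters of height
$\log_2k$. As long as possible, replace a heavy cluster of positive height by
its one or two children. The final partition has at most $2n/k+N$ parts, and
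its heavy parts are single nodes. Hence
\[
6\Lambda nA\le2kA\Big(\frac{2n}k+N\Big)+\sum_{i\in Z}\|e_i\|=4nA+2nAQ,
\qquad Q:=\frac{Nk}{n}+\sum_{i\in Z}\frac{\|e_i\|}{2nA}.
\]
So $Q\ge\Lambda$. A heavy cluster of positive height has the required property
if $U_C\le k/n$. A node $i\in Z$ has it if its label is at most
$\|e_i\|/(2nA)$. These events are independent, so all of them fail with
probability at most $e^{-Q}$.
\end{proof}

\begin{lemma}[Repair under drift]\label{lem:repair}
A repair uses at most $18\Lambda\sqrt\kappa$ blocks and lasts a fixed number
$\tO(\sigma^2/(nA^2)+\sqrt\kappa D)$ of steps. Condition on the history at its
start. If it lies in a calm interval $I$ and $t_0\in I$, then
$\E\|\nabla f_{t_0}(s_J)\|\le A/8$.
\end{lemma}
\begin{proof}
Stage $j$ has at most $3\Lambda/q=3\Lambda\sqrt{3\kappa}\,2^{-j/2}$ blocks,
each of size at most $1+q\sigma^2/(n\eps^2)$. Summing over $j$ gives the first
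claim.

Let $\phi_j=f_{t_0}+\sum_{l<j}2^{l-1}\|\cdot-s_l\|^2$, which is $2^j$-strongly
convex and $L$-smooth. Let $s_j^*$ be its minimizer and put
$\Delta_j=\|s_j-s_j^*\|$. Since $\nabla\phi_{j+1}(s_j^*)=2^j(s_j^*-s_j)$,
\begin{equation}\label{eq:move}
\|s_{j+1}^*-s_j^*\|\le\Delta_j/2 .
\end{equation}
We show by induction that $(\E\Delta_j^2)^{1/2}\le9\eps/2^j$. The bounds for
earlier stages and \eqref{eq:move} give
$(\E\|s_j^*\|^2)^{1/2}\le1+9\eps\le2$. Hence
$(\E\Psi_{\phi_j}(0,0))^{1/2}\le2\sqrt L$.

In each block of stage $j$, the vector $g$ is an unbiased gradient of $\phi_j$
with $f_{t_0}$ replaced by the average of $f_t$ over the query times of that
block. Its variance is at most $\eps^2/q$. List $\phi_j$, then these block
functions in order, then $\phi_j$ again. The uniform distances between
consecutive gradients in this list sum to at most $4V(I)\le4\eps$.

Follow $\psi=(\E\Psi)^{1/2}$ along the list. By Fact~\ref{fact:agd}, an update
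takes $\psi$ to at most $((1-q)\psi^2+q\eps^2/\mu)^{1/2}$. This map is
increasing, is $\sqrt{1-q}$-Lipschitz, and fixes $\eps/\sqrt\mu$. By
Fact~\ref{fact:pert} and Minkowski's inequality, the changes of function add
at most $4\eps/\sqrt\mu$ in total. At the end of the stage, therefore,
\[
\psi\le\frac{\eps}{\sqrt\mu}+2\sqrt L\,e^{-\Lambda}+\frac{4\eps}{\sqrt\mu}
\le\frac{6\eps}{\sqrt\mu},
\]
by the choice of $\Lambda$. Thus
$(\E\Delta_j^2)^{1/2}\le\sqrt{2/\mu}\,\psi\le9\eps/2^j$.

By \eqref{eq:move}, $\E\|s_J^*-s_l\|\le18\eps/2^l$. Also
$\nabla f_{t_0}(s_J^*)=-\sum_{l<J}2^l(s_J^*-s_l)$. Therefore
\[
\E\|\nabla f_{t_0}(s_J)\|\le18J\eps+\kappa\E\Delta_J\le18(J+1)\eps
\le3\Lambda\eps=A/8.\qedhere
\]
\end{proof}

\begin{lemma}[Behaviour on calm intervals]\label{lem:level}
With probability at least $1-1/T$, the following hold for every level $A$ and
every interval $I$ that is calm for it.
\begin{enumerate}
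\item[\sf(i)] At most $\Lambda$ cycles start in $I$.
\item[\sf(ii)] At every $t\in I$ after the first $\tO(u(A)+\sqrt\kappa D)$
steps of $I$, we have $\|x^A-x_t^*\|\le7\Lambda A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a verify or watch block at $x$, let $\gamma_i$ be the average of
$\nabla f_{i,t}(x)$ over its query times. We use three events.

\emph{Small noise.} By Fact~\ref{fact:conc}, the choice of $w$, and $k\le n$,
each of the inequalities
\begin{equation}\label{eq:noise}
\Big\|\sum_{i\in C}(g_i-\gamma_i)\Big\|\le\frac{kA}4,\qquad
\|\bar g-\bar\gamma\|\le\frac A4
\end{equation}
fails with probability at most $e^{-\Lambda}$. There are at most $5nT$ of them
per level.

\emph{No missed change.} When the labels are drawn, the vectors
$e_i=\gamma_i-\beta_i$ are already determined for every block that the watch
phase could reach. Apply Lemma~\ref{lem:detect} to each of the at most $T^2$
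pairs of a phase and a block. If its conclusion and \eqref{eq:noise} hold,
then a watch block with $\|\bar\gamma-\bar\beta\|\ge6\Lambda A$ satisfies
\eqref{eq:trigger} for some sentry.

\emph{Few unlucky cycles.} Fix a calm $I$ with first step $t_0$. Let $V_i$ be
the variation of node $i$ on $I$, so that $V(I)=\frac1n\sum_iV_i$. Call a
cycle that starts in $I$ \emph{unlucky} if its repair ends in $I$ with
$\|\nabla f_{t_0}(x)\|>A/2$, or if it draws a label with
$U_C<2\sum_{i\in C}V_i/(nA)$. Given the history at its start, the first has
probability at most $1/4$, by Lemma~\ref{lem:repair}. The second has
probability at most $2\Lambda V(I)/A\le1/12$. So the probability that
$\Lambda$ cycles start in $I$ and the first $\Lambda$ are all unlucky is at
most $3^{-\Lambda}$. There are at most $T^2$ intervals.

Over all levels, the total failure probability is at most
$7\Lambda nT^2e^{-\Lambda}\le1/T$. Assume that no failure occurs.

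(i) Consider a cycle that starts in $I$ and is not unlucky. If its verify
block lies in $I$, then $\|\bar\beta\|\le A/2+\eps+A/4\le A$. In each of its
watch blocks within $I$, every cluster satisfies
\[
\Big\|\sum_{i\in C}(g_i-\beta_i)\Big\|\le\frac{kA}2+\sum_{i\in C}V_i
\le\frac{kA}2+\frac{nAU_C}2\le A\max\{k,nU_C\}.
\]
So this cycle does not end in $I$, which proves (i).

(ii) Say that a verify block \emph{passes} if $\|\bar\beta\|\le A$, and a
watch block passes if it raises no alarm. A passing block has
$\|\bar\gamma\|\le(6\Lambda+1)A$. If it lies in $I$, then for all $t\in I$ its
point satisfies $\|x-x_t^*\|\le\|\nabla f_t(x)\|\le7\Lambda A$. After the first
passing block within $I$, the published model is always the point of such a
block, until $I$ ends.

Let $\tau$ be the length of one repair and two blocks of size $w$. Then
$\tau=\tO(u(A)+\sqrt\kappa D)$. Until a block within $I$ passes, a new cycle
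starts at least once every $\tau$ steps. By (i), this lasts at most
$(\Lambda+1)\tau$ steps of $I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}

\emph{Messages.} Repair, verification and the alarm use at most
$40\Lambda\sqrt\kappa$ messages per edge in each cycle. Over all cycles and
levels, this is at most $40\Lambda^3M$.

It remains to count the tests by sentries of positive height. These exist only
if $k\ge2$, and then $k\le\sigma\sqrt r/A$. Fix such a cluster $C$ and a watch
phase. Given the samples and the other labels, making $C$ a sentry can only
shorten the phase. So, conditionally on the phase reaching a given block, $C$
is a sentry with probability at most $k/n$. A level performs tests in at most
$T/(\Lambda w)$ blocks, and each edge serves at most $2\Lambda$ clusters. The
expected load on an edge is thus at most
\[
2\Lambda\cdot\frac kn\cdot\frac T{\Lambda w}
\le\frac{Tk^2A^2}{n\Lambda\sigma^2}\le\frac{Tr}{n\Lambda}=\frac M\Lambda
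\]
per level, and at most $M$ in total.

\emph{Error.} The error never exceeds $2$, so we may assume $24\Lambda a\le1$.
Let $A$ be the smallest level with $A\ge24\Lambda a$. Then $A\le48\Lambda a$.
Work on the event of Lemma~\ref{lem:level}. An interval with variation at most
$a$ is calm for every level $A'\ge A$. Each such level starts at most
$\Lambda K(a)\le\Lambda M/\sqrt\kappa$ cycles, so its limit has no effect.

The function $u$ is nonincreasing. Hence, after $\tO(u(a)+\sqrt\kappa D)$
steps of $I$, all levels $A'\ge A$ satisfy $\|x^{A'}-x_t^*\|\le7\Lambda A'$.
Level $A$ then meets the selection condition, so $\hat A\le A$ and
$\|x^{\hat A}-x^A\|\le14\Lambda A$. Projection does not increase the distance
to $x_t^*$. Thus $\|x_t-x_t^*\|\le21\Lambda A\le1008\Lambda^2a$. \qed

\subsection{Proof of Theorem~\ref{thm:up}}

Split $[T]$ greedily into maximal intervals with variation at most $a\le1$.
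Each interval but the last, extended by one step, has $\sum\rho_t>a$ and hence
$\sum\rho_t^p\ge a^p$. These sums involve disjoint sets of $t$. So
$K(a)\le1+Sa^{-p}\le2Sa^{-p}$.

Put $a_0=\max\{a_*,(2\sqrt\kappa S/M)^{1/p},1/T\}\le1$. Theorem~\ref{thm:rec}
applies to every $a\in[a_0,1]$. It shows that the error exceeds
$1008\Lambda^2a$ in only $\tO(Sa^{-p}(u(a)+\sqrt\kappa D))$ steps. Its failure
event contributes at most $4$ to $\E\,\Err$. Summing over $a=2^ja_0\le1$ gives
\[
\E\,\Err=\tO\Big(Ta_0^2+\sqrt\kappa DS+\max_{a_0\le a\le1}Sa^{2-p}u(a)\Big).
\]
By \eqref{eq:law},
\[
Sa^{2-p}u(a)\le Sa^{-p}\frac{\sigma^2}{n}
+Sa^{-p}\min\Big\{\sigma^2,\frac{a\sigma}{\sqrt r}\Big\}.
\]
The first term is at most $\Ec$ for $a\ge a_*$. The second is maximized over
$(0,1]$ at $a=\min\{1,\sigma\sqrt r\}$, where it equals $\Ed$. \qed

\subsection{The information carried by silence}

\begin{lemma}\label{lem:silence}
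Let the nodes hold independent vectors $Y_1,\dots,Y_n$. Each has law
$Q_0=N(0,I)$ under $P_0$ and law $N(\zeta,I)$ under $P_1$, where
$\|\zeta\|=\delta$ and $\delta^2\lambda\le1/8$. The nodes run a deterministic
protocol with finitely many rounds. Fix a node $o$. Let $\Gamma$ consist of $o$
and all nodes that send a message, and let $\Pi=(\Gamma,(Y_i)_{i\in\Gamma})$.
Then $\Pi$ determines everything that $o$ sees, and for an absolute constant
$c_1$,
\[
\mathrm{KL}(P_0^\Pi\,\|\,P_1^\Pi)\le c_1\delta^2\lambda\,\E_0|\Gamma| .
\]
\end{lemma}
\begin{proof}
Fix a set $G\ni o$ and its data $Y_G$. Run the protocol with the nodes outside
$G$ muted. The messages then depend only on $Y_G$. A muted node $i$ never
attempts to send exactly when $Y_i$ lies in some set $B_i=B_i(G,Y_G)$. By
induction on the rounds, $\Gamma=G$ holds if and only if all nodes of
$G\setminus\{o\}$ send in this run and $Y_i\in B_i$ for all $i\notin G$. In
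that case the muted run is the true run. So $\Pi$ determines all messages.
Given $\Pi$, the $Y_i$ with $i\notin\Gamma$ are independent under $P_0$, with
laws $Q_0(\cdot\mid B_i)$.

The likelihood ratio of $Y_i$ is $L_i=\exp(\delta Z_i-\delta^2/2)$, where $Z_i$
is standard normal under $P_0$. By conditional independence, the likelihood
ratio of $\Pi$ is $\prod_i\ell_i$, where $\ell_i=\E_0[L_i\mid\Pi]$. Since
$\E_0\ell_i=1$,
\[
\mathrm{KL}(P_0^\Pi\,\|\,P_1^\Pi)=\sum_i\E_0\varphi(\ell_i),\qquad
\varphi(\ell)=\ell-1-\ln\ell\ge0 .
\]

\emph{Silent nodes.} Let $i\notin\Gamma$ and $\pi_i=Q_0(B_i)$. We claim that
\begin{equation}\label{eq:silent}
\varphi(\ell_i)\le4\delta^2(1/\pi_i-1).
\end{equation}
If $\pi_i<1/2$, Jensen's inequality gives
$\varphi(\ell_i)\le\E_0\varphi(L_i)/\pi_i=\delta^2/(2\pi_i)$, which suffices.
Suppose $\pi_i\ge1/2$. Under $Q_0$, the covariance of $L_i$ with the indicator
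of $B_i$ is $\pi_i(\ell_i-1)$, and $L_i$ has variance
$e^{\delta^2}-1\le2\delta^2$. Cauchy--Schwarz gives
$(\ell_i-1)^2\le2\delta^2(1/\pi_i-1)\le1/4$. Now \eqref{eq:silent} follows from
$\varphi(\ell)\le(\ell-1)^2/\ell$.

Next fix $i\ne o$ and mute only node $i$. The set of values of $Y_i$ for which
it never attempts to send is now a function of the other nodes' data. Node $i$
is silent in the true run exactly when $Y_i$ lies in this set, and the set then
equals $B_i$. Integrating over $Y_i$ first gives
$\E_0[\mathbf 1_{i\notin\Gamma}/\pi_i]\le1$. With \eqref{eq:silent},
\[
\E_0[\mathbf 1_{i\notin\Gamma}\,\varphi(\ell_i)]\le4\delta^2P_0(i\in\Gamma).
\]

\emph{Nodes in $\Gamma$.} Here $\ell_i=L_i$. We use
$\varphi(e^z)\le z^2e^{|z|}/2$. If $|Z_i|\le\sqrt{8\lambda}$, this gives
$\varphi(L_i)=O(\delta^2\lambda)$, because $\delta^2\lambda\le1/8$. The
opposite event has probability at most $2e^{-4\lambda}$, and
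$\E_0\varphi(L_i)^2=O(\delta^4)$. By Cauchy--Schwarz,
\[
\E_0[\mathbf 1_{i\in\Gamma}\,\varphi(L_i)]
=O\big(\delta^2\lambda P_0(i\in\Gamma)+\delta^2/n\big).
\]
Sum both bounds over $i$ and use $|\Gamma|\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

All hard instances have $f_{i,t}(x)=\frac12\|x-\theta_{i,t}\mathbf e_1\|^2$ and
noise $N(0,\sigma^2/4)\,\mathbf e_1$, where $\mathbf e_1$ is the first
coordinate vector. This noise satisfies Assumption (ii). A query amounts to
observing $\theta_{i,t}+N(0,\sigma^2/4)$. We keep only the first coordinate of
each model.

\paragraph{A prior.}
Choose $a\le1$ and positive integers $m,H$ with $2ma^p\le S$ and $mH\le T$.
Form $m$ consecutive segments, each made of $N=\lfloor T/(mH)\rfloor$ windows
of $H$ steps. There are $mN\ge T/(2H)$ windows. Independently for each
segment, with probability $1/2$, select one of its windows uniformly. Set
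$\theta_{i,t}=a$ for all $i$ in selected windows, and $\theta_{i,t}=0$
elsewhere. Every such instance lies in $\F_p(S)$.

For a window $W$, let $P_0$ be the law given that its segment has no selected
window. Let $P_1$ be the law given that $W$ is selected. The seeds and the
history before $W$ have the same law under both. For a node $o$, put
\[
\alpha(W,o)=\min_{t\in W}\big\{P_0(x_{o,t}\ge a/2)+P_1(x_{o,t}<a/2)\big\},
\]
and let $\bar\alpha$ be the average over windows and nodes. The two
conditioning events are disjoint, and each has probability at least $1/(2N)$.
Hence, under the prior,
\begin{equation}\label{eq:bayes}
\E\,\Err\ge mHa^2\bar\alpha/8 .
\end{equation}
The models deployed in $W$ depend on observations and messages only up to step
$H-1$ of $W$. In particular, $\bar\alpha=1$ if $H=1$. For $H\ge2$ we condition
on the seeds and the earlier history. We are then in the setting of
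Lemma~\ref{lem:silence}, with $\delta^2=4(H-1)a^2/\sigma^2$.

\paragraph{Proof of \eqref{eq:scale}.}
For a small absolute constant $c_0$, take
\[
H=\min\{T,\lceil c_0u(a)/\lambda\rceil\},\qquad
m=\min\{\lfloor S/(2a^p)\rfloor,\lfloor T/H\rfloor\}.
\]
Then $mH\ge\min\{SH/(4a^p),T/2\}$, so it suffices to show $\bar\alpha\ge1/4$.
Assume $H\ge2$ and write $\nu=\nu(a)$. We have $H\le2c_0u(a)$ and
$\delta^2\le4c_0/(\lambda\nu)$.

If $\nu=n$, all the observations in a window together have divergence
$n\delta^2/2\le2c_0$.

If $\nu<n$, then $\nu\ge\sigma\sqrt r/a$. So $ru(a)\le\nu$ and $rH\le\nu$. The
event defining $P_0$ has probability $1/2$, so the $P_0$-expected numbers of
messages in the windows sum to at most $2nM$. For at least half of the windows,
this number is at most $8rH$, and then $\E_0|\Gamma|\le9\nu$. Averaging
Lemma~\ref{lem:silence} over the history bounds the divergence of the view of
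any node by $36c_0c_1$.

In both cases the divergence is at most $1/2$ for small $c_0$. Pinsker's
inequality gives $\alpha(W,o)\ge1/2$ for at least half of the windows and all
$o$, as required.

\paragraph{The third term of \eqref{eq:low}.}
Let $p>0$ and $a=(S/8M)^{1/p}$. Make $\lceil n/2\rceil$ nodes \emph{passive},
with $\theta_{i,t}=0$. Form $m=\min\{\lceil8M\rceil,T\}$ segments of
$H=\lfloor T/m\rfloor$ steps, with no change after the last one. In each
segment, the other nodes have $\theta_{i,t}=\chi an/\lfloor n/2\rfloor$ for a
fresh fair bit $\chi$. The minimizer is then $\chi a$. There are at most $8M$
changes, each with $\rho_t=a$, so the instance lies in $\F_p(S)$.

Consider the models that a passive node would deploy in a segment if it
received no message sent in that segment. They are independent of $\chi$. So,
with probability at least $1/2$, their total squared error is at least
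$Ha^2/4$. If $m=T$, these are its actual models, and $\E\,\Err\ge Ta^2/8$.
Otherwise, the expected number of pairs of a node and a segment with a received
message is at most $nM$, and
\[
\E\,\Err\ge\frac1n\cdot\frac{Ha^2}4\Big(\frac{mn}4-nM\Big)
\ge\frac{mHa^2}{32}\ge\frac{Ta^2}{64}.
\]

\paragraph{The first two terms of \eqref{eq:low}.}
Since $u(a)\ge\sigma^2/(na^2)$, taking $a=a_*$ in \eqref{eq:scale} gives
$c\,\Ec/\lambda$. We now have the lower bound $cTb^2/\lambda$, where
$b=\max\{a_*,(S/8M)^{1/p}\}$. For $a\ge b$,
\begin{equation}\label{eq:dom}
\frac{Sa^{1-p}\sigma}{\sqrt r}
=\sqrt{\frac{Sa^{-p}\sigma^2}{n}}\ \sqrt{\frac{Sa^{-p}}{M}}\ \sqrt{Ta^2}
\le3Ta^2 .
\end{equation}
Let $a_1=\min\{1,\sigma\sqrt r\}$, so that $\Ed=Sa_1^{1-p}\sigma/\sqrt r$ and
$u(a_1)\ge\sigma/(a_1\sqrt r)$. If $a_1\ge b$, then \eqref{eq:scale} and
\eqref{eq:dom} at $a_1$ give $c\,\Ed/\lambda$. If $a_1<b$, then \eqref{eq:dom}
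at $b$ gives $\Ed\le3Tb^2$. This proves \eqref{eq:low}. \qed

\medskip
For $p=1$, \eqref{eq:dom} gives $\Ed\le3Tb^2$ in all cases, and
Corollary~\ref{cor:tv} follows. For $p=0$, the sum
$\Ec+\Ed=S\sigma^2/n+S\min\{\sigma/\sqrt r,\sigma^2\}$ is within a factor $2$
of $S\sigma^2/\nu(1)$, which gives Corollary~\ref{cor:sw}.

\subsection{Proof of Theorem~\ref{thm:sep}}

(i) Use the prior above with $a=1$, $m=\lfloor S/2\rfloor$ and
$H=\lfloor T/(8M)\rfloor$. This time keep $\lceil n/2\rceil$ nodes passive, and
give the others the value $n/\lfloor n/2\rfloor$ in selected windows. The
minimizers and the $\rho_t$ are unchanged, so \eqref{eq:bayes} still holds.

Given the seeds, a passive node that is scheduled to receive nothing in $W$ has
the same view, in law, under $P_0$ and $P_1$. Hence
$\bar\alpha\ge1/2-M/(mN)\ge1/2-2MH/T\ge1/4$. By \eqref{eq:bayes},
$\E\,\Err\ge mH/32\ge cST/M$.

(ii) Use the original prior with
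\[
a=\sigma\sqrt{M/T},\qquad H=\lceil c_0T/(M\lambda)\rceil,\qquad
m=\min\{\lfloor S/(2a)\rfloor,\lfloor T/H\rfloor\}.
\]
We show that $\bar\alpha\ge1/8$, and may assume $H\ge2$. For at least half of
the windows, the $P_0$-probability that any message is sent is at most
$8MH/T\le16c_0\le1/8$. Fix such a window. With probability at least $1/2$ over
the seeds and history, its first $H-1$ steps are silent with conditional
$P_0$-probability at least $3/4$. Fix such a history.

Modify the protocol so that messages in these steps are ignored. The two
protocols have the same event of total silence, and they agree on it. In the
modified protocol the nodes stay silent independently, with probabilities
$\pi_i$ satisfying $\prod_i\pi_i\ge3/4$. So
$\E_0|\Gamma|\le1+\sum_i(1-\pi_i)\le2$. Also $\delta^2\le4c_0/\lambda$. For
small $c_0$, Lemma~\ref{lem:silence} and Pinsker's inequality bound the total
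variation distance between the two laws of $\Pi$ by $1/4$. Therefore
\[
P_0(\text{silence},\ x_{o,t}\ge a/2)+P_1(\text{silence},\ x_{o,t}<a/2)
\ge\tfrac34-\tfrac14=\tfrac12 .
\]
Averaging over histories and windows gives $\bar\alpha\ge1/8$. By
\eqref{eq:bayes},
\[
\E\,\Err\ge c\min\big\{S\sigma\sqrt{T/M}/\lambda,\ \sigma^2M\big\}.
\]
Since $M\ge m_*$, the first term is the smaller. It equals
$\Ec\sqrt{nm_*/M}/\lambda$. \qed

\end{document}
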